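# Localizing Tight Diagonal Frame Decompositions of the Radon Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal frame decomposition of an operator is tight if both of its frames are. The wavelet–vaguelette decomposition of the Radon transform on $\mathbb R^n$ can use compactly supported wavelets, but it is not tight. We determine how much localization tightness costs when the image frame is a dyadic wavelet system with finitely many generators and the quasi-singular values do not depend on position. The answer depends on the parity of $n$. For even $n$ and regular concave weights $\omega$, decay like $e^{-\omega(|x|)}$ is attainable if and only if $\int_1^\infty\omega(r)r^{-2}\,dr<\infty$, so exponential decay is impossible. For odd $n\ge3$, every exponential rate is attainable, but no system decays faster than all exponentials. We also treat multiscale frames without translation structure, assuming bounded density and a common bounded envelope. For these, compact support remains impossible, and we bound from below the support size needed for frame bounds $1\pm\varepsilon$.

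## 1 Introduction

We study how well the frame of a *tight* diagonal frame decomposition (DFD) of a tomographic operator can be localized in space. Let $n\ge2$ and $0<s<n/2$, and let $A$ be a linear map from $L^1\cap L^2(\mathbb R^n)$ into a Hilbert space with

$$\|Af\|^2=(2\pi)^{-n}\int_{\mathbb R^n}|\xi|^{-2s}|\hat f(\xi)|^2\,d\xi. \tag{1.1}$$

By the Fourier slice theorem, the suitably normalized Radon transform satisfies (1.1) with $s=(n-1)/2$, and the X-ray transform with $s=1/2$. Our question, made precise in Section 2, is the following.

**Problem 1.** For which decreasing functions $W$ are there families $(u_\lambda)$, $(v_\lambda)$ and numbers $d_\lambda>0$ with these properties?

1. **Tightness:** $(u_\lambda)$ and $(v_\lambda)$ are Parseval frames for $L^2(\mathbb R^n)$ and $\overline{\operatorname{ran}A}$.
2. **Decomposition:** $A^*v_\lambda=d_\lambda u_\lambda$.
3. **Bounded density:** the $u_\lambda$ come in dyadic levels, with boundedly many elements per dyadic cell.
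4. **Localization:** each $u_\lambda$, rescaled to a unit cell, is dominated by $W$.

The first two requirements are those of Ebner, Lorenz and Staudigl [9], who characterize their feasibility for matrices and learn such frames from data for a discretized planar Radon transform. The singular value decomposition on a ball satisfies both, but its elements are global. The wavelet–vaguelette decomposition [6] can have compactly supported $u_\lambda$, but its second frame is only a Riesz basis. Since sparse representations of piecewise smooth images rely on localized elements, it is natural to ask whether redundancy can deliver tightness and localization together.

### 1.1 Applications

**Application 1: Filtered reconstruction.** A tight DFD needs no dual frames, and it diagonalizes the data misfit exactly:

$$\|Af-y\|^2=\sum_\lambda|d_\lambda\langle f,u_\lambda\rangle-\langle y,v_\lambda\rangle|^2,\qquad y\in\overline{\operatorname{ran}A}.$$

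The function $W$ controls how far the effect of thresholding one coefficient spreads in the image.

**Application 2: Gaussian fields.** For real frames and independent standard normal variables $g_\lambda$, the frame $(v_\lambda)$ is Parseval exactly when $\sum g_\lambda d_\lambda u_\lambda$ has covariance $(-\Delta)^{-s}$. Our obstructions use only this property. They therefore also limit the localization of multiscale expansions of fractional Gaussian fields with independent coefficients, including the free field for $n\ge3$.

### 1.2 Main contributions

We first consider frames of *wavelet type*. Each level then consists of the lattice translates of boundedly many generators, and $d_\lambda$ does not depend on the translation. Decay is measured by the concave weights $\omega$ of Section 2.3.

For $s\notin\mathbb N$, we show that a tight DFD of wavelet type with decay $e^{-\omega}$ exists if and only if $\int_1^\infty\omega(r)r^{-2}dr<\infty$ (Theorems 3.1 and 4.3). For the planar Radon transform, decay like $\exp(-|x|/\log^2|x|)$ is thus attainable, while $\exp(-|x|/\log|x|)$ is not.

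For $s\in\mathbb N$, we construct tight DFDs of wavelet type with any prescribed exponential rate, and we show that super-exponential decay is impossible (Theorems 3.2 and 4.3). The obstruction here is arithmetic: a circle can pass through arbitrarily many lattice points.

Learned frames have no translation structure. For them, Theorem 5.1 gives a quantitative bound under bounded density and a common bounded envelope alone. Suppose that $s\notin\mathbb N$ and that there are at most $L$ elements per cell, each supported within $\rho$ cells of its center. Then frame bounds $1\pm\varepsilon$ for $(v_\lambda)$ require $L\rho^n\gtrsim\log^n(1/\varepsilon)$. For this larger class we do not determine the exact decay threshold.

### 1.3 Related work

DFDs of the Radon transform have been built from wavelets [6], curvelets [4], general frames [8, 11, 17] and translation invariant systems [13]. These works bound the second frame up to constants. To our knowledge, the cost of making both frames tight has not been studied.

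Each of the two Parseval identities is well understood by itself. Orthonormal wavelets give the first, and band-limited ones can decay subexponentially [7]. The second can be obtained from fractional primitives of Meyer wavelets [21] or, for $s=1$ and with exponential decay, from Battle's construction [2]. We need one family that satisfies both. To this end we use two quasi-singular values per level, an analogue of the case $K=2R$ of the feasibility criterion in [9]. The telescoping argument in Section 3.2 follows the idea of the oblique extension principle [5].

Lemma 4.1 is a weighted form of the known equations for tight wavelet frames [22], proved by translation averaging as in [19]. Lemma 4.2 is modeled on the dimension count of Lemarié-Rieusset [20] and Auscher [1] for wavelet bases. Complex quasi-momenta, used in Theorem 4.3, go back to Thomas [24]. Section 5 relies on the reflection positivity of Riesz kernels [10]. The exponent $n/(n-1)$ found there is familiar from super-localized approximate bases for elliptic problems [14, 15].

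## 2 Preliminaries

We write $\hat f(\xi)=\int f(x)e^{-\mathrm ix\cdot\xi}dx$ and $\Gamma_j=2^{j+1}\pi\mathbb Z^n$. The space $\mathcal S_0$ consists of the functions with $\hat f\in C_c^\infty(\mathbb R^n\setminus\{0\})$. The constant $C$ may change from line to line. In Lemma 2.2 and Section 5 it depends only on $n$ and $s$.

### 2.1 Tight decompositions

We read $A^*v_\lambda=d_\lambda u_\lambda$ as $\langle Af,v_\lambda\rangle=d_\lambda\langle f,u_\lambda\rangle$. A tight DFD then satisfies, for all $f\in L^1\cap L^2$,

$$\sum_\lambda|\langle f,u_\lambda\rangle|^2=\|f\|_2^2, \tag{2.1}$$

$$\sum_\lambda d_\lambda^2|\langle f,u_\lambda\rangle|^2=\|Af\|^2. \tag{2.2}$$

Conversely, (2.2) makes $Af\mapsto d_\lambda\langle f,u_\lambda\rangle$ a bounded functional, and the representing vectors $v_\lambda\in\overline{\operatorname{ran}A}$ form a Parseval frame. We therefore identify tight DFDs with families $(u_\lambda,d_\lambda)$ satisfying (2.1) and (2.2). It suffices to verify these on $\mathcal S_0$, which is dense for the norm $\|f\|_2+\|Af\|$.

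### 2.2 Multiscale families

An *envelope* is a nonincreasing function $W:[0,\infty)\to[0,\infty)$ such that $W(|x|)$ is integrable on $\mathbb R^n$. We set

$$\tau(\rho)=\int_{|x|\ge\rho}W(|x|)\,dx,\qquad M=\max\{1,W(0),\tau(0)\}.$$

**Definition 2.1.** A family $(u_\lambda,d_\lambda)$ is a *multiscale family with density $L$ and envelope $W$* if each index has a level $j\in\mathbb Z$ and a center $x_\lambda$ with the following properties. Each half-open axis-parallel cube of side $2^{-j}$ contains the centers of at most $L$ indices of level $j$, and

$$\max\{1,2^{js}d_\lambda\}\,|u_\lambda(x)|\le2^{jn/2}W(2^j|x-x_\lambda|). \tag{2.3}$$

The family is of *wavelet type* if the indices are $\lambda=(j,k,\ell)\in\mathbb Z\times\mathbb Z^n\times\{1,\dots,L\}$ and

$$u_\lambda(x)=2^{jn/2}\psi_{j,\ell}(2^jx-k),\qquad x_\lambda=2^{-j}k,\qquad d_\lambda=d_{j,\ell}.$$

It is *stationary* if moreover $\psi_{j,\ell}=\psi_\ell$.

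For a stationary family with nonzero generators, inserting $f=u_\lambda$ in (2.2) shows that $2^{js}d_\lambda$ is automatically bounded. Up to a constant, (2.3) then just says that $|\psi_\ell(x)|\le W(|x|)$.

We write $w_\lambda=d_\lambda u_\lambda$ and denote the set of indices of level $j$ by $\Lambda_j$.

**Lemma 2.2.** *Let $f\in L^1\cap L^2$ vanish outside $S$, let $\rho\ge0$, and let all centers of $\Lambda'\subset\Lambda_j$ have distance at least $\rho2^{-j}$ from $S$. Then*

$$\sum_{\Lambda'}|\langle f,w_\lambda\rangle|^2\le CLM\tau(\rho)4^{-js}\|f\|_2^2,\qquad \sum_{\Lambda_j}|\langle f,w_\lambda\rangle|^2\le CLM^22^{j(n-2s)}\|f\|_1^2.$$

*Proof.* The density bound and the monotonicity of $W$ give $\sum_{\Lambda_j}W(2^j|x-x_\lambda|)\le CLM$ for all $x$. By the Cauchy–Schwarz inequality, $|\langle f,w_\lambda\rangle|^2$ is bounded both by $\int_S|w_\lambda|\cdot\int|f|^2|w_\lambda|$ and by $\|f\|_1\int|f||w_\lambda|^2$. Insert $|w_\lambda(x)|\le2^{j(n/2-s)}W(2^j|x-x_\lambda|)$ and sum. ∎

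For a family of wavelet type, define the positive semidefinite kernels

$$K_j(\zeta,\zeta')=\mathbf 1_{\Gamma_j}(\zeta-\zeta')\sum_{\ell}d_{j,\ell}^2\,\hat\psi_{j,\ell}(2^{-j}\zeta)\overline{\hat\psi_{j,\ell}(2^{-j}\zeta')}.$$

Parseval's identity for Fourier series on $\mathbb R^n/\Gamma_j$ gives, for $f,g\in\mathcal S_0$,

$$\sum_{\Lambda_j}\langle f,w_\lambda\rangle\langle w_\lambda,g\rangle=(2\pi)^{-n}\sum_{\gamma\in\Gamma_j}\int K_j(\zeta,\zeta+\gamma)\hat f(\zeta+\gamma)\overline{\hat g(\zeta)}\,d\zeta. \tag{2.4}$$

The same formula, with $d_{j,\ell}$ replaced by $1$, describes the terms of (2.1).

### 2.3 Weights

A *weight* is a nondecreasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that $t\mapsto\omega(e^t)$ is convex and $\omega(r)/\log r\to\infty$. Examples are $\kappa r^\alpha$ with $0<\alpha\le1$, and $r/\log^\beta(r+r_0)$ with $\beta>0$ and $r_0$ large. We put

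$$I(\omega)=\int_1^\infty\frac{\omega(r)}{r^2}\,dr.$$

The classical facts about weights that we need are stated in Appendix A.

## 3 Constructing localized tight decompositions

Both constructions rest on one splitting. If $X,Y$ are positive definite matrices with $\mu_2X\prec Y\prec\mu_1X$, then

$$P_1=\Big(\frac{Y-\mu_2X}{\mu_1-\mu_2}\Big)^{1/2},\qquad P_2=\Big(\frac{\mu_1X-Y}{\mu_1-\mu_2}\Big)^{1/2}$$

satisfy

$$P_1^2+P_2^2=X,\qquad\mu_1P_1^2+\mu_2P_2^2=Y. \tag{3.1}$$

At level $j$, the generators built from $P_\ell$ receive the quasi-singular value $\sqrt{\mu_\ell}\,2^{-js}$.

### 3.1 Band-limited generators

**Theorem 3.1.** *Let $\omega$ be a weight with $I(\omega)<\infty$. Then $A$ has a stationary tight DFD with two real generators satisfying $|\psi_\ell(x)|\le Ce^{-\omega(|x|)}$.*

*Proof.* Choose even cutoffs $b,b_1$ as in Lemma A.1. Let $b$ equal $1$ on $\{|\xi|\le1/2\}$ and be supported in $\{|\xi|<1\}$. Let $b_1$ equal $1$ on $R=\{1/2\le|\xi|\le2\}$ and be supported in $\{1/3<|\xi|<3\}$. Put

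$$\varphi=\sin(\pi b/2),\qquad\theta(\xi)=\varphi(\xi/2)\cos(\pi b(\xi)/2).$$

Then $\theta$ is supported in $R$ and $\theta(\xi)^2=\varphi(\xi/2)^2-\varphi(\xi)^2$. Hence $\sum_j\theta(2^{-j}\xi)^2=1$ for $\xi\ne0$.

The function

$$Y=\big(-\log(b_1e^{-|\xi|^2}+(1-b_1)e^{-1})\big)^{-s}$$

equals $|\xi|^{-2s}$ on $R$ and takes values in $[9^{-s},9^s]$. Apply (3.1) pointwise with $X=1$, $\mu_1=10^s$ and $\mu_2=10^{-s}$, and set $\hat\psi_\ell=\theta P_\ell$. Since $R$ has diameter less than $2\pi$, only $\gamma=0$ contributes to (2.4). Moreover,

$$\sum_\ell|\hat\psi_\ell(2^{-j}\xi)|^2=\theta(2^{-j}\xi)^2,\qquad K_j(\xi,\xi)=|\xi|^{-2s}\theta(2^{-j}\xi)^2.$$

Summing over $j$ proves (2.1) and (2.2).

The functions $b$, $b(\cdot/2)$, $b_1$ and $e^{-|\xi|^2}$ lie in the algebra $\mathcal A_\omega$ of Lemma A.1, and hence so does $\hat\psi_\ell$. Thus $e^{\omega(|x|)}\psi_\ell\in L^1$. The pointwise bound follows from $\psi_\ell=\psi_\ell*\check b_1$ and the subadditivity of $\omega$. Finally, $\psi_\ell$ is real because $\hat\psi_\ell$ is real and even. ∎

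### 3.2 Exponential decay for integer order

Exponentially decaying generators cannot be band-limited, so the terms with $\gamma\neq0$ in (2.4) must cancel across levels. We achieve this by writing both quadratic forms as telescoping sums with comparable increments.

**Theorem 3.2.** *Let $s\in\mathbb N$. Then $A$ has a stationary tight DFD with $2^{n+1}$ real, exponentially decaying generators. For every $\kappa>0$, it has one with finitely many generators that are $O(e^{-\kappa|x|})$.*

*Proof.* **Step 1: two telescoping sums.** Let $a=2(n+s+1)$. For $t\in\{0,s\}$, put

$$\alpha=2a-2t,\qquad\beta=2a-4t-4.$$

Then $n<\beta<\alpha$, the integers $\alpha$ and $\beta/2$ are even, and $\alpha-\beta/2=a+2$ for both values of $t$. Define

$$S_j(\xi)=|\xi|^{-\alpha}+2^{-j(\alpha-\beta)}|\xi|^{-\beta},\qquad c_j(\xi)=\sum_{\gamma\in\Gamma_j}S_j(\xi+\gamma),$$

$$\Phi_j^t(\zeta,\zeta')=\mathbf 1_{\Gamma_j}(\zeta-\zeta')\frac{|\zeta|^{-a}|\zeta'|^{-a}}{c_j(\zeta)}.$$

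Replacing $K_j$ by $\Phi_j^t$ on the right of (2.4), with $g=f\in\mathcal S_0$, gives

$$\mathcal E_j^t(f)=(2\pi)^{-n}\int_{\mathbb R^n/\Gamma_j}\Big|\sum_{\gamma\in\Gamma_j}|\xi+\gamma|^{-a}\hat f(\xi+\gamma)\Big|^2\frac{d\xi}{c_j(\xi)}.$$

By the Cauchy–Schwarz inequality, $\mathcal E_j^t(f)\le(2\pi)^{-n}\int|\xi|^{-2a}|\hat f|^2/S_j$, which tends to zero as $j\to-\infty$. As $j\to\infty$, the $\Gamma_j$-translates of $\operatorname{supp}\hat f$ become disjoint, and $c_j\to|\xi|^{-\alpha}$ uniformly on $\operatorname{supp}\hat f$. Therefore

$$\sum_{j\in\mathbb Z}\big(\mathcal E_{j+1}^t(f)-\mathcal E_j^t(f)\big)=(2\pi)^{-n}\int|\xi|^{-2t}|\hat f|^2\,d\xi.$$

Also $\Phi^t_{j+i}(\zeta,\zeta')=4^{-jt}\Phi^t_i(2^{-j}\zeta,2^{-j}\zeta')$ for all $i,j$. It thus suffices to find generators whose level-zero kernel is $\Phi_1^0-\Phi_0^0$ without the quasi-singular values and $\Phi_1^s-\Phi_0^s$ with them.

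**Step 2: a common factorization of the increments.** For $\xi\notin\Gamma_0$ and $k\in\mathbb Z^n/2\mathbb Z^n$, let $y_k=c_1(\xi+2\pi k)$. For $\zeta=\xi+2\pi k$ and $\zeta'=\xi+2\pi k'$ with $k,k'\in\mathbb Z^n$, we have

$$(\Phi_1^t-\Phi_0^t)(\zeta,\zeta')=|\zeta|^{-a}|\zeta'|^{-a}B_t(\xi)_{kk'},\qquad B_t=\operatorname{diag}(1/y_k)-\frac{\mathbf 1\mathbf 1^\top}{c_0}. \tag{3.2}$$

Here $B_t$ has size $2^n$, its indices are read modulo $2$, and $\mathbf 1$ is the vector of ones. Since

$$\nu:=c_0-\sum_ky_k=(1-2^{\beta-\alpha})\sum_{\gamma\in\Gamma_0}|\xi+\gamma|^{-\beta}>0,$$

the Sherman–Morrison formula gives $B_t^{-1}=\operatorname{diag}(y_k)+yy^\top/\nu$.

Let $z(\xi)=\big(\sum_{\gamma\in\Gamma_1}|\xi+\gamma|^{-a-2}\big)^{-1}$, $z_k=z(\xi+2\pi k)$ and $Z=\operatorname{diag}(z_k)$. None of these depends on $t$. The matrix $\tilde B_t=Z^{-1}B_tZ^{-1}$ has inverse

$$\tilde B_t^{-1}=\operatorname{diag}(z_k^2y_k)+rr^\top,\qquad r_k=z_ky_k/\sqrt\nu. \tag{3.3}$$

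We claim that $\tilde B_t$ extends to a real-analytic, positive definite function on all of $\mathbb R^n$. Off $\Gamma_0$ this is clear. Translating $\xi$ by an element of $\Gamma_0$ only permutes the indices, so it remains to consider $\xi=0$.

Call a function a *unit* if it is analytic and positive near $0$. Up to units,

$$z_0=|\xi|^{a+2},\qquad y_0=|\xi|^{-\alpha},\qquad\nu=|\xi|^{-\beta},$$

while $z_k$ and $y_k$ are units for $k\ne0$. Thus $r_0$ is a unit. Again up to units, $r_k=|\xi|^{\beta/2}$ for $k\neq0$ and $z_0^2y_0=|\xi|^{2t+4}$. These exponents are positive and even. Hence (3.3) is analytic at $0$, where it is diagonal with positive entries. This proves the claim.

**Step 3: the generators.** By continuity and periodicity, there are $\mu_1>\mu_2>0$ with $\mu_2\tilde B_0\prec\tilde B_s\prec\mu_1\tilde B_0$ everywhere. Apply (3.1) with $X=\tilde B_0$ and $Y=\tilde B_s$. The resulting matrices $P_\ell$ are real-analytic and even in $\xi$, and they satisfy

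$$P_\ell(\xi+2\pi h)_{k,k'}=P_\ell(\xi)_{k+h,k'+h},\qquad h\in\mathbb Z^n.$$

For $p\in\{0,1\}^n$, let $U(\xi)_{kp}=2^{-n/2}e^{-\mathrm i(\xi+2\pi k)\cdot p/2}$. The matrix $U(\xi)$ is unitary. Define

$$\hat\psi_{\ell,p}(\zeta)=|\zeta|^{-a}(ZP_\ell U)(\zeta)_{0,p},\qquad\ell\in\{1,2\},\quad p\in\{0,1\}^n.$$

For $\zeta=\xi+2\pi k$, this equals $|\zeta|^{-a}(ZP_\ell U)(\xi)_{k,p}$. Consequently,

$$\sum_p\hat\psi_{\ell,p}(\zeta)\overline{\hat\psi_{\ell,p}(\zeta')}=|\zeta|^{-a}|\zeta'|^{-a}(ZP_\ell^2Z)(\xi)_{kk'}.$$

By (3.1) and (3.2), summing over $\ell$ without and with the factors $\mu_\ell$ gives the two kernels required in Step 1.

The function $ZP_\ell U$ is real-analytic and $\Gamma_1$-periodic, and $|\zeta|^{-a}z(\zeta)$ is analytic at $0$. Thus $\hat\psi_{\ell,p}$ extends holomorphically to a strip $|\operatorname{Im}\zeta|\le\kappa_0$, where it is $O((1+|\zeta|)^{-a})$. As $a>n$, shifting the contour in the inversion formula gives $|\psi_{\ell,p}(x)|\le Ce^{-\kappa_0|x|}$. The generators are real because $\hat\psi_{\ell,p}(-\zeta)=\overline{\hat\psi_{\ell,p}(\zeta)}$.

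Finally, the functions $2^{Jn/2}\psi_{\ell,p}(2^Jx-k)$ with $k\in\{0,\dots,2^J-1\}^n$ generate the same frame and decay at rate $2^J\kappa_0$. ∎

Restricting all $u_\lambda$ to a bounded open set $\Omega$ preserves (2.1) and (2.2) for $f\in L^2(\Omega)$. Both theorems therefore also yield tight DFDs on bounded domains.

## 4 Obstructions for frames of wavelet type

Throughout this section, $(u_\lambda,d_\lambda)$ is a family of wavelet type that satisfies (2.2). We do not use (2.1). The idea is to split $A^*A$ into fine and coarse levels. The fine part is very smooth in frequency, while the coarse part has bounded rank and must carry the whole singularity of $|\xi|^{-2s}$.

### 4.1 The rank of the coarse levels

From (2.3) and Plancherel's theorem we obtain

$$K_j(\zeta,\zeta)\le LM^24^{-js},\qquad\int K_j(\zeta,\zeta)\,d\zeta\le(2\pi)^nLM^22^{j(n-2s)}. \tag{4.1}$$

**Lemma 4.1.** *For every $\gamma\in\bigcup_j\Gamma_j$ and almost every $\zeta$,*

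$$\sum_{j\in\mathbb Z}K_j(\zeta,\zeta+\gamma)=\delta_{\gamma,0}|\zeta|^{-2s},$$

*with absolute convergence.*

*Proof.* By (4.1) and positive semidefiniteness, $\sum_j|K_j(\zeta,\zeta+\gamma)|$ is locally integrable.

Translate $f,g\in\mathcal S_0$ by $y\in\mathbb R^n$. In (2.4), this multiplies the term belonging to $\gamma$ by $e^{-\mathrm iy\cdot\gamma}$, so each level gives a trigonometric polynomial in $y$. By Lemma 2.2 with $\rho=0$, their sum over $j$ converges uniformly in $y$. By (2.2) and polarization, it equals the constant $\langle Af,Ag\rangle$. Taking the mean against $e^{\mathrm iy\cdot\gamma}$ over expanding cubes yields

$$\int\Big(\sum_jK_j(\zeta,\zeta+\gamma)-\delta_{\gamma,0}|\zeta|^{-2s}\Big)\hat f(\zeta+\gamma)\overline{\hat g(\zeta)}\,d\zeta=0.$$

Since $f$ and $g$ are arbitrary, the claim follows. ∎

For a finite set $F\subset\mathbb Z^n$, define matrices indexed by $F$ through

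$$H_F(\xi)_{kk'}=\sum_{j\ge0}K_j(\xi+2\pi k,\xi+2\pi k'),\qquad G_F(\xi)=\operatorname{diag}\big(|\xi+2\pi k|^{-2s}\big)-H_F(\xi).$$

Let $D_F=\det G_F$, with $D_\varnothing=1$. This function is defined on $O_F=\mathbb R^n\setminus(-2\pi F)$, which is connected because $n\ge2$.

**Lemma 4.2.** *The mean of $\operatorname{rank}G_F$ over $[0,2\pi)^n$ is at most $L/(2^n-1)$. In particular, if $|F|>L$, then $D_F$ vanishes on a set of positive measure.*

*Proof.* For $t>0$, let $N_t$ count the eigenvalues of a matrix that are at least $t$. Positive semidefinite matrices satisfy $N_t(X+Y)\le\operatorname{rank}X+t^{-1}\operatorname{tr}Y$.

Fix $J\ge1$ and $\xi\in[0,2\pi2^{-J})^n$. Put $\xi_p=\xi+2\pi2^{-J}p$ for $p\in\{0,\dots,2^J-1\}^n$, and let $\Xi=\bigcup_p(\xi_p+2\pi F)$. For $j\ge0$, the kernel $K_j$ does not couple different values of $p$. By Lemma 4.1, for almost every $\xi$ we therefore have, as matrices indexed by $\Xi$,

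$$\bigoplus_pG_F(\xi_p)=\sum_{-J\le j<0}K_j+\sum_{j<-J}K_j.$$

In particular, $G_F$ is positive semidefinite almost everywhere.

For $-J\le j<0$, the set $\Xi$ meets at most $2^{(J+j)n}$ cosets of $\Gamma_j$, and $K_j$ has rank at most $L$ on each. Hence

$$\sum_pN_t(G_F(\xi_p))\le\frac{L2^{Jn}}{2^n-1}+\frac1t\sum_{\zeta\in\Xi}\sum_{j<-J}K_j(\zeta,\zeta).$$

Integrating in $\xi$ and using (4.1), we find

$$(2\pi)^{-n}\int_{[0,2\pi)^n}N_t(G_F)\,d\xi\le\frac L{2^n-1}+\frac{LM^2}t\sum_{j<-J}2^{j(n-2s)}.$$

Let $J\to\infty$, using $2s<n$, and then let $t\to0$. ∎

### 4.2 The optimal decay

**Theorem 4.3.** *Let a family of wavelet type with envelope $W$ satisfy (2.2).*

1. *If $s\notin\mathbb N$ and $W\le Ce^{-\omega}$ for a weight $\omega$, then $I(\omega)<\infty$.*
2. *For any $s\in(0,n/2)$, the bound $W(r)=O(e^{-\kappa r})$ fails for some $\kappa>0$.*

*Proof.* For the first claim, suppose that $I(\omega)=\infty$. We use the numbers $m_p$ and the quasi-analytic algebras $\mathcal Q(O)$ of Lemma A.2.

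By (2.3), the Fourier transform of $2^{js}d_{j,\ell}\psi_{j,\ell}$ has directional derivatives of order $p$ bounded by

$$C\int|x|^pe^{-\omega(|x|)}dx\le Cm_p,$$

uniformly in $j$, $\ell$ and $p$. For $j\ge0$, Leibniz' rule then bounds the derivatives of order $p$ of $\xi\mapsto K_j(\xi+2\pi k,\xi+2\pi k')$ by $C4^{-js}2^pm_p$. Hence the entries of $H_F$ lie in $\mathcal Q(\mathbb R^n)$, and $D_F\in\mathcal Q(O_F)$. By Lemmas 4.2 and A.2, $D_F\equiv0$ whenever $|F|>L$.

Choose a minimal set $F$ with $D_F\equiv0$. It is nonempty, so we can pick $k\in F$ and put $\xi_0=-2\pi k$. The determinant is affine in the $(k,k)$ entry, so near $\xi_0$

$$0=|\xi-\xi_0|^{-2s}D_{F\setminus\{k\}}(\xi)+E(\xi), \tag{4.2}$$

where $D_{F\setminus\{k\}}$ and $E$ are smooth in a full neighborhood of $\xi_0$. By minimality and Lemma A.2, some derivative of $D_{F\setminus\{k\}}$ is nonzero at $\xi_0$. Along a suitable unit direction $v$, we therefore have

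$$D_{F\setminus\{k\}}(\xi_0+tv)=ct^p(1+O(t)),\qquad c\ne0.$$

Now (4.2) gives $E(\xi_0+tv)=-c|t|^{-2s}t^p(1+O(t))$. Since $E$ is smooth, letting $t\downarrow0$ shows that $p-2s$ is a nonnegative integer and that the leading Taylor term is $-ct^{p-2s}$. Letting $t\uparrow0$ then gives $(-1)^{2s}=1$. Thus $s\in\mathbb N$, a contradiction.

For $s\notin\mathbb N$, the second claim follows from the first. Let $s\in\mathbb N$, so that $n\ge3$, and suppose that $W(r)=O(e^{-\kappa r})$ for every $\kappa$. The Fourier transforms considered above and their complex conjugates then extend to entire functions, bounded on each strip uniformly in $j$ and $\ell$. Hence $H_F$ is entire, and Lemma 4.2 gives $D_F\equiv0$ whenever $|F|>L$.

Take

$$F=\{(k_1,k_2,0,\dots,0)\in\mathbb Z^n:\ k_1^2+k_2^2=5^L\},$$

which has $4(L+1)$ elements. On the line $\xi=te_n$, all numbers $|\xi+2\pi k|^2$ with $k\in F$ equal $t^2+4\pi^25^L$. Consequently,

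$$\det\big(\mathrm{Id}-(t^2+4\pi^25^L)^sH_F(te_n)\big)=0\qquad\text{for all }t\in\mathbb R.$$

The left-hand side is entire in $t$ and equals $1$ at $t=2\pi\mathrm i\,5^{L/2}$. This is a contradiction. ∎

The Radon transform has $s=(n-1)/2$, which is an integer exactly when $n$ is odd. Theorems 3.1, 3.2 and 4.3 thus give the following dichotomy.

**Corollary 4.4.** *Consider tight DFDs of wavelet type for the Radon transform on $\mathbb R^n$.*

1. *If $n$ is even and $\omega$ is a weight, then one with envelope $Ce^{-\omega}$, for some $C$, exists if and only if $I(\omega)<\infty$.*
2. *If $n\ge3$ is odd, then for each $\kappa>0$ there is one with envelope $Ce^{-\kappa r}$, but none has an envelope that decays faster than every exponential.*

*For the X-ray transform, the conclusion of part 1 holds in every dimension $n\ge2$.*

## 5 Frames without translation structure

We now let the elements, centers and quasi-singular values vary freely within Definition 2.1. As in the relaxed problem of [9], the second frame need only be nearly tight. For some $\varepsilon\in[0,1]$ and some nonempty open set $\Omega$, we assume

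$$\Big|\sum_\lambda|\langle f,w_\lambda\rangle|^2-\|Af\|^2\Big|\le\varepsilon\|Af\|^2\qquad\text{for all }f\in C_c^\infty(\Omega). \tag{5.1}$$

**Theorem 5.1.** *Let $q=1$ if $s\notin\mathbb N$, and $q=n/(n-1)$ if $s\in\mathbb N$. Every multiscale family with density $L$ and envelope $W$ that satisfies (5.1) obeys*

$$\varepsilon+\tau(\rho)\ge\exp\big(-C(L^{1/n}\rho)^q\big)\qquad\text{for all }\rho\ge\max\{1,\log M\}.$$

The proof compares two counts across a gap. Many independent test functions on opposite sides interact through $A^*A$, while few localized frame elements reach both sides.

For $N\in\mathbb N$, let $h=N$ if $s\notin\mathbb N$, and $h=1$ otherwise. Put

$$\Pi=\{1,\dots,N^2\}^{n-1}\times\{N+1,\dots,N+h\},\qquad S_+=[0,2N^2]^{n-1}\times[N,3N],$$

and let $S_-$ be the mirror image of $S_+$ in $\{x_n=0\}$.

**Lemma 5.2.** *There are a constant $C_0=C_0(n,s)$ and linear maps $\mathbf a\mapsto f$, $\mathbf a\mapsto g$ from $\mathbb C^\Pi$ to smooth functions supported in $S_+$ and $S_-$, respectively, with the following property. If $\|\mathbf a\|_2=1$, then*

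$$\langle Af,Ag\rangle\ge e^{-C_0N},$$

*and $\|Af\|$, $\|Ag\|$ and the $L^1$ and $L^2$ norms of $f$ and $g$ are at most $e^{C_0N}$.*

*Proof.* Write $s=m+\sigma$ with an integer $m\ge0$ and $0<\sigma\le1$. For $\eta\in\mathbb R^{n-1}$ and $\mu\geq0$, we use the transform

$$\tilde\varphi(\eta,\mu)=\int\varphi(x)e^{-\mathrm i\eta\cdot x'-\mu x_n}\,dx.$$

Let $\mu_0=\pi\sqrt n$. Fix a smooth $\chi\ge0$ with integral one, supported so close to $0$ that $\operatorname{supp}\chi\subset\{|x|<1/2\}$ and $|\tilde\chi|\ge1/2$ for $|\eta|,\mu\le\mu_0+1$. Set

$$\varphi=\sum_{p\in\Pi}\mathbf a_p\chi(\cdot-p),\qquad f=(-\Delta)^m\varphi,\qquad g(x)=\varphi(x',-x_n).$$

All the norms in the statement grow at most polynomially in $N$, because $\|Af\|\le C(\|f\|_1+\|f\|_2)$.

We have $\langle Af,Ag\rangle=(2\pi)^{-n}\int|\xi|^{-2\sigma}\hat\varphi\,\overline{\hat g}$. Write $\xi=(\eta,\xi_n)$. Since $\varphi$ is supported in $\{x_n>0\}$, for $\mu>0$,

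$$\frac1{2\pi}\int\frac{\hat\varphi(\xi)\overline{\hat g(\xi)}}{\mu^2+\xi_n^2}\,d\xi_n=\frac{|\tilde\varphi(\eta,\mu)|^2}{2\mu}.$$

For $\sigma<1$, we combine this with the Stieltjes formula

$$|\xi|^{-2\sigma}=\frac{\sin\pi\sigma}{\pi}\int_{|\eta|}^\infty\frac{(\mu^2-|\eta|^2)^{-\sigma}}{\mu^2+\xi_n^2}\,2\mu\,d\mu.$$

By Fubini's theorem, with a constant $c=c(n,s)>0$,

$$\langle Af,Ag\rangle=\begin{cases}c\displaystyle\int\!\!\int_{|\eta|}^\infty(\mu^2-|\eta|^2)^{-\sigma}|\tilde\varphi(\eta,\mu)|^2\,d\mu\,d\eta,&\sigma<1,\\[2ex] c\displaystyle\int|\eta|^{-1}|\tilde\varphi(\eta,|\eta|)|^2\,d\eta,&\sigma=1.\end{cases}$$

The integrands are nonnegative, so we may restrict to $\eta\in[-\pi,\pi]^{n-1}$. Note that $\tilde\varphi=\tilde\chi\sum_p\mathbf a_pe^{-\mathrm i\eta\cdot p'-\mu p_n}$.

If $\sigma=1$, then $p_n=N+1$ throughout $\Pi$, and Parseval's identity in $\eta$ gives the claim. If $\sigma<1$, we also restrict to $\mu\in[\mu_0,\mu_0+1]$ and obtain

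$$\langle Af,Ag\rangle\ge C^{-1}\sum_{p'}\int_{\mu_0}^{\mu_0+1}\Big|\sum_{p_n}\mathbf a_{(p',p_n)}e^{-\mu p_n}\Big|^2d\mu.$$

Each inner sum is a polynomial of degree at most $2N$ in $e^{-\mu}$, which ranges over a fixed interval. The Euclidean norm of its coefficient vector is at most $e^{CN}$ times its $L^2$ norm on that interval. This follows by expanding in the Legendre polynomials of the interval, whose coefficients grow at most exponentially with the degree. The claim follows. ∎

*Proof of Theorem 5.1.* We will fix an integer $C_2$ and then $\delta\in(0,1]$, both depending only on $n$ and $s$. Let $N$ be the least positive integer with

$$L\rho^n\le\delta hN^{n-1}, \tag{5.2}$$

and let $J=C_2N$. Since $h\le N$, we have $\rho\le N$, $L\le N^n$ and $M\le e^N$.

Replacing $w_\lambda$ by $2^{-i(n/2-s)}w_\lambda(x_0+2^{-i}\,\cdot)$ shifts the levels and replaces $\Omega$ by $2^i(\Omega-x_0)$ in (5.1). It preserves the density and the bound on $w_\lambda$, which is the only part of (2.3) that we use. We may therefore assume that $S_\pm\subset\Omega$.

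Let $\Lambda^*$ consist of the indices of level $j\ge-J$ whose centers have distance less than $\rho2^{-j}$ from both $S_+$ and $S_-$. Such an index has $2^j<\rho/N\le1$. Its center lies in a box with one side $2\rho2^{-j}$ and $n-1$ sides $2N^2+2\rho2^{-j}$. Summing over these levels and using (5.2), we get

$$|\Lambda^*|\le CL\rho\sum_j(2^jN^2+\rho)^{n-1}\le CL\rho^n(N^{n-1}+J)\le C(1+C_2)\,\delta\,|\Pi|.$$

Choose $\delta$, depending on $C_2$, so that $|\Lambda^*|<|\Pi|$. Then there is a unit vector $\mathbf a$ for which $\langle f,w_\lambda\rangle=0$ for all $\lambda\in\Lambda^*$.

The Hermitian form in (5.1) has norm at most $\varepsilon$ with respect to $\|A\cdot\|$. With Lemma 5.2, this gives

$$e^{-C_0N}\le\varepsilon\|Af\|\|Ag\|+\sum_{\lambda\notin\Lambda^*}|\langle f,w_\lambda\rangle|\,|\langle g,w_\lambda\rangle|.$$

An index outside $\Lambda^*$ either has level $j<-J$, or has level $j\ge-J$ and a center at distance at least $\rho2^{-j}$ from $S_+$ or from $S_-$. We apply the Cauchy–Schwarz inequality to each of these three groups, bounding one factor by Lemma 2.2 and the other by (5.1). The result is

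$$e^{-C_0N}\le e^{C_1N}\big(\varepsilon+2^{Js}\tau(\rho)^{1/2}+2^{-J(n/2-s)}\big),$$

where $C_1=C_1(n,s)$ does not depend on $C_2$ or $\delta$.

Now fix $C_2$ so large that the last term contributes at most $e^{-C_0N}/2$. Then $\varepsilon+\tau(\rho)\ge e^{-CN}$. Finally, $N\le C(L^{1/n}\rho)^q$ by the minimality of $N$. ∎

**Corollary 5.3.** *Let a multiscale family satisfy (5.1).*

1. *If $\varepsilon=0$, then $W(r)=O(\exp(-\kappa r^q))$ fails for some $\kappa>0$. In particular, $W$ does not have compact support.*
2. *If $W$ vanishes beyond some $\rho\ge\max\{1,\log M\}$, then $L\rho^n\ge C^{-1}\log^{n/q}(1/\varepsilon)$.*

*Proof.* For the first claim, let $\rho\to\infty$ in Theorem 5.1. For the second, use $\tau(\rho)=0$. ∎

By Theorem 3.1 with $\omega(r)=r^\alpha$ and $\alpha<1$, the exponent $q=1$ in Theorem 5.1 cannot be lowered.

*Remark 5.4.* For $s<1$, the function $\chi$ in Lemma 5.2 may be the indicator of the centered unit cube. Indeed, no derivatives are taken, and $|\tilde\chi|\ge(2/\pi)^{n-1}$ for $\eta\in[-\pi,\pi]^{n-1}$. The bound of Theorem 5.1 at a given $\rho$ therefore holds if (5.1) is known only for piecewise constant images on a dyadic grid with at least $C(L^{1/n}\rho)^2$ pixels per side. The lower-level objective of [9] is the squared Frobenius distance of the second frame operator from the identity, and so it dominates the square of the best $\varepsilon$. For the exact planar Radon transform of such images, Theorem 5.1 thus bounds that objective from below over localized frames.

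## 6 Conclusion

We determined the decay that is compatible with tightness for wavelet-type decompositions of operators with $A^*A=(-\Delta)^{-s}$, where $n\geq2$ and $0<s<n/2$. For the Radon transform, the threshold is quasi-analyticity in even dimensions and exponential decay in odd dimensions. Compact support remains impossible for general multiscale families of bounded density.

For the general class, a gap remains between our constructions and Theorem 5.1. We do not know whether frames without translation structure can decay exponentially when $s\notin\mathbb N$, or super-exponentially when $s\in\mathbb N$. A positive answer would show that such frames can be better localized than any tight decomposition of wavelet type.

## Appendix A: Tools on weights

For a weight $\omega$, let $\mathcal A_\omega$ consist of the functions $c+\hat g$ with $c\in\mathbb C$ and $e^{\omega(|x|)}g\in L^1$. Since $\omega$ is subadditive, this is a unital Banach algebra under pointwise multiplication.

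**Lemma A.1.** *Let $I(\omega)<\infty$.*

1. *If $K$ is compact, $O\supset K$ is open and both are symmetric about $0$, there is an even $b\in C_c^\infty(O)$ with $0\le b\le1$, $b=1$ on $K$ and $|\check b(x)|\le Ce^{-2\omega(|x|)}$. In particular, $b\in\mathcal A_\omega$.*
2. *If $h\in\mathcal A_\omega$ and $\Psi$ is holomorphic near $\overline{h(\mathbb R^n)}$, then $\Psi\circ h\in\mathcal A_\omega$.*

*Proof.* The ratio $\omega(r)/r$ decreases to zero. Ingham's construction [18] (see also [3]) gives even probability densities on $\mathbb R$ with arbitrarily small support and Fourier transform $O(e^{-2\omega(|x|)})$. Take an $n$-fold tensor product and convolve it with the indicator of a small neighborhood of $K$. Since $\sum_i\omega(|x_i|)\ge\omega(|x|)$, this proves the first claim.

The second claim is the Wiener–Lévy theorem. As $\omega(r)/r\to0$, the spectrum of $h$ in $\mathcal A_\omega$ is $\overline{h(\mathbb R^n)}$ [12], and the holomorphic functional calculus applies. ∎

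Next, let $m_p=\sup_{r\ge1}r^pe^{-\omega(r)/2}$. For an open set $O\subset\mathbb R^n$, let $\mathcal Q(O)$ consist of the smooth functions $h$ that satisfy, on each compact subset, a bound $|\partial_v^ph|\le C^{p+1}m_p$ for all $p\geq0$ and all unit vectors $v$. A function is *flat* at a point if it vanishes there together with all its derivatives.

**Lemma A.2.** *The class $\mathcal Q(O)$ is an algebra containing the real-analytic functions. If $I(\omega)=\infty$ and $O$ is connected, then any $h\in\mathcal Q(O)$ that is flat at a point, or vanishes on a set of positive measure, is identically zero.*

*Proof.* The sequence $(m_p)$ is log-convex, so $m_im_{p-i}\le m_0m_p$. Leibniz' rule then gives the algebra property. Concavity of $\omega$ gives $m_p\ge p^pe^{-p\omega(1)/2}$ for $p\geq1$, so analytic functions are included.

Let $T(r)=\sup_pr^p/m_p$. The Denjoy–Carleman theorem ([23, Theorem 19.11], [16, Theorem 1.3.8]) states the following. If $\int_1^\infty r^{-2}\log T(r)\,dr=\infty$, then a function on an interval with $|h^{(p)}|\le C^{p+1}m_p$ that is flat at one point vanishes identically.

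To check the hypothesis, let $\phi(t)=\omega(e^t)/2$. Given $t\ge0$, let $p$ be the integer part of the right derivative of $\phi$ at $t$. Convexity gives $pt'-\phi(t')\le(p+1)t-\phi(t)$ for all $t'\ge0$. Hence $\log T(r)\ge\omega(r)/2-\log r$, and the integral diverges.

Applying the theorem along segments shows that $h$ vanishes near each flat point. The set of flat points is therefore open and closed in $O$. Finally, $h$ is flat at each Lebesgue density point of its zero set, since otherwise its leading Taylor term would keep it nonzero on a truncated open cone with vertex at that point. ∎
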